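# Work-Efficient Constant-Time Evaluation and Maintenance of Relational Algebra Queries on Nowhere Dense Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Keppeler, Schwentick and Spinrath showed that certain restricted queries can be evaluated in constant time on a CRCW PRAM with almost linear work. This article determines on which subgraph-closed classes of databases this is possible for the whole relational algebra. Fix a nowhere dense graph class, a relational algebra query and $\varepsilon>0$, and consider databases with values in $\{1,\dots,n\}$ whose Gaifman graphs belong to the class. We show that the query can be evaluated in constant time on an Arbitrary CRCW PRAM with work $O((\mathsf{IN}+\mathsf{OUT})\,n^\varepsilon)$. As long as the database stays in the class, the result can also be maintained in constant time when a set of tuples is inserted or a set of tuples is deleted. The worst-case work is $O(n^\varepsilon)$ per changed input or output tuple. Conversely, on every subgraph-closed class that is not nowhere dense, no fixed polynomial bounds the constant-time work for all Boolean conjunctive queries. This characterisation needs no complexity-theoretic assumption.

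## 1. Introduction

Every relational algebra query can be evaluated in constant time by a parallel random access machine (PRAM) with polynomially many processors. The degree of the polynomial, however, grows with the query. Keppeler, Schwentick and Spinrath [KSS26] asked when constant time can be combined with small *work*, that is, with a small total number of computation steps. They achieved almost linear work for the semijoin algebra and for free-connex acyclic conjunctive queries. They also explain that their study was prompted by a dynamic question, which they leave open: how much work is needed to *maintain* a query result in constant time when the database changes?

For the full relational algebra, efficiency requires assumptions on the data. Among classes closed under taking subgraphs, the sequential boundary is known. First-order sentences can be tested in almost linear time on *nowhere dense* classes [GKS17], and on no other class unless a standard conjecture of parameterised complexity fails [DKT13]. Nowhere dense classes include planar graphs, graphs of bounded degree or bounded treewidth, and all classes that exclude a topological minor.

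This article shows that the same boundary governs constant parallel time, for both evaluation and maintenance.

**Example 1.1.** The query
$$q(x)\;=\;\mathit{Blue}(x)\wedge\exists z\,\big(\mathit{Red}(z)\wedge\neg\exists y\,(E(x,y)\wedge E(y,z))\big)$$
asks for the blue vertices that have no common neighbour with some red vertex. Let $E$ be a star with $m$ blue and $m$ red leaves. The result is empty, but the obvious query plan materialises $\Theta(m^2)$ pairs. Efficient algorithms for the individual operators therefore do not help.

On the other hand, once $x$ is fixed, all red leaves are interchangeable, and it suffices to try one of them for $z$. Our algorithms find such representatives for every quantifier of an arbitrary query.

There are two obstacles to doing this in constant time.

- The sequential algorithms decompose the graph by greedy procedures. The known parallel substitutes take logarithmically many rounds and cover only classes of bounded expansion [PST18].
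- A single change can alter the neighbourhoods, and hence the logical properties, of almost all elements. This happens, for instance, when the centres of two large stars are joined.

Let $\mathcal C$ be a class of graphs, and call a database a *$\mathcal C$-database* if its Gaifman graph is in $\mathcal C$. Data values are numbers from $\{1,\dots,n\}$. By $\mathsf{IN}$ and $\mathsf{OUT}$ we denote the numbers of input and result tuples. In the dictionary setting of [KSS26] we have $n=O(\mathsf{IN})$. We prove the following results for Arbitrary CRCW PRAMs.

- **Evaluation** (Theorem 6.3). If $\mathcal C$ is nowhere dense, every relational algebra query can be evaluated on $\mathcal C$-databases in constant time with work $O((\mathsf{IN}+\mathsf{OUT})\,n^\varepsilon)$, for every $\varepsilon>0$.
- **Maintenance** (Theorem 7.4). If $\mathcal C$ is nowhere dense and the database remains a $\mathcal C$-database, the insertion of $b$ tuples, or the deletion of $b$ tuples, can be processed in constant time. The algorithm reports the $b'$ tuples that enter or leave the result, with worst-case work $O((b+b')\,n^\varepsilon)$.
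- **Lower bound** (Theorem 6.2). If $\mathcal C$ is closed under subgraphs and not nowhere dense, then for every $c$ some Boolean conjunctive query cannot be evaluated on $\mathcal C$-databases in constant time with work $O(\mathsf{IN}^c)$.

The algorithms use no randomness. The algorithms themselves, their running times and the constants hidden in the $O$-notation depend on $\mathcal C$, the query and $\varepsilon$. No decomposition of the database has to be supplied.

**Outline.** Section 2 collects operations on tables, and Section 3 recalls facts about nowhere dense classes. Section 4 decomposes sparse graphs in constant time. Section 5 uses the decomposition to find representatives with respect to a growing set of elements. Section 6 treats evaluation and Section 7 maintenance.

**Related work.** The closest parallel result is due to Pilipczuk, Siebertz and Toruńczyk [PST18]. They test first-order sentences on classes of effectively bounded expansion by circuits of fixed polynomial size and depth $O(\log n)$, and they leave the nowhere dense case open. Our result covers this case, has constant depth (Corollary 6.4), and needs only almost linear work on a PRAM. Constant depth was known for structures of bounded treedepth [BT16].

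Sequential enumeration on nowhere dense classes is treated in [SSV22], and a simplified proof of the theorem of [GKS17] is given in [GS26]. Sequential fixed-parameter tractability has recently been extended to monadically dependent classes [DMT26]. Among subgraph-closed classes, these are again the nowhere dense ones.

Maintenance in constant parallel time is the subject of dynamic complexity [PI97]. For sparse databases, the published data structures known to us are sequential. They handle bounded degree [BKS18], changes within a fixed Gaifman graph [DKT13], subgraph counts [DT13], and domination and independence queries [BNPZ26]. Theorem 7.4 can of course be run on one processor, but its subject is the constant time bound.

Several ingredients are borrowed. Section 4 uses parallel peeling [BE10, PST18], fraternal augmentations [NO08] and the strategy for the splitter game from [GKS17]. Trees of nested neighbourhood covers occur in [GKS17, DGKPT22]. Evaluation through representatives, and exchange arguments like Lemma 5.1, are used in [GGK22, DMS23]. Section 7 uses global rebuilding [Ove83] and follows the pattern of hierarchies of vertex sparsifiers [CGHPS20]. The lower bound is a short reduction to Rossman's theorem on cliques [Ros08], whose relevance for PRAMs is pointed out in [KSS26]. The main new components are the constant-time decomposition and the structure of Section 5. That structure computes its own logical information by induction on the quantifier rank, and it serves both algorithms.

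## 2. A Primer on Constant-Time Table Operations

This section fixes the machine model, recalls the operations that we take from [KSS26], and adds three auxiliary results.

### 2.1. The Model

We use Arbitrary CRCW PRAMs: if several processors write to the same cell, one of them succeeds. Words have $O(\log n)$ bits, and the instructions are the usual arithmetic, comparison and bitwise operations.

An *$O(1)$-time algorithm* runs for a bounded number of rounds. At the start of a round, the number of active processors is read from a designated cell. Each active processor executes boundedly many instructions, and all writes take effect at the end of the round. The *work* is the sum of the numbers of active processors over all rounds. Since $n$ is only an upper bound on the data values, we may assume that it is sufficiently large.

Our algorithms have a precision parameter $\delta\in(0,1]$, and we write $g=\lceil n^\delta\rceil$. A quantity is **small** if it is $O(g^c)$ for some $c$ that does not depend on $\delta$. The exponent $c$ may depend on the graph class, the query and other fixed parameters. Running times and hidden factors may depend on $\delta$ as well. We write $O^*(m)$ for $m+1$ times a small quantity. Choosing $\delta$ last turns $O^*(m)$ into $O((m+1)n^\varepsilon)$.

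### 2.2. Operations on Tables

A *table* is an array of $n^{O(1)}$ records with boundedly many words each. It may contain empty cells, but its length must be linear in the number of records. Input relations are given as tables.

**Proposition 2.1** ([GZ95, KSS26]). *There are $O(1)$-time algorithms for the following tasks.*

*(a) Compact an array into a table, sort a table, keep one record per key, or apply a relational algebra operator. The work is $O^*(m)$, where $m$ is the total size of input and output.*

*(b) Allocate processors to $s$ tasks with total demand $m$, with work $O^*(s+m)$.*

*(c) Build an index for a table of $m$ records, with work $O^*(m)$. The index gives the number of records with each key up to a factor of two. It allows the $m'$ records that match $s$ given keys to be fetched with work $O^*(s+m')$.*

Parts (a) and (b) follow from Propositions 2.5 and 2.11, Lemmas 2.7 and 4.7, and Section 5.2 of [KSS26]. Those results have bounds of the form $m^{1+\varepsilon'}$, and we choose $\varepsilon'$ such that $m^{\varepsilon'}\le g$. Their sorting algorithm needs keys that are polynomial in the length of the array, which is ensured by padding to length at least $g$. For (c), we sort by the key and compact each group separately, as in the proof of [KSS26, Proposition 5.7]. Keys are then found by [KSS26, Proposition 4.8].

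### 2.3. Flags, Independent Runs and Background Jobs

**Lemma 2.2.** *An array of $m=n^{O(1)}$ flags can be prepared in constant time with work $O^*(m)$, such that the following operations take constant time.*

*(a) Clear $s$ given flags, with work $O^*(s)$.*

*(b) For each of $s$ intervals, find a set flag if there is one, with work $O^*(s)$.*

*(c) For each of $s$ intervals, list all set flags, with work $O^*(s+m')$ for an output of size $m'$.*

*Proof.* We build a $g$-ary tree over the array and store at each node the disjunction of the flags below it. The tree has constant height. For (a), the ancestors of the cleared flags are recomputed bottom-up, with $g$ processors each.

Every interval is a disjoint union of $O(g)$ subtrees, whose roots can be calculated from its endpoints. For (b), we choose a root with value 1 by a concurrent write and descend in the same way. For (c), we descend into all nodes with value 1 and compact after each level. Each such node has an output position below it. ∎

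The next lemma allows many hypothetical modifications of one data structure to be tried at the same time.

**Lemma 2.3.** *Let $A$ be an $O(1)$-time procedure that may modify the memory. Suppose that $A$, started on the current memory with argument $x_i$, needs work at most $w_i$, for $i=1,\dots,s$. Then the outputs of these $s$ independent runs can be computed in constant time with work $O^*(s+\sum_i w_i)$, leaving the stored data unchanged.*

*Proof.* We simulate all runs round by round and allocate their processors by Proposition 2.1(b). An indexed table contains a record $(i,a,v)$ whenever run $i$ has written to address $a$, where $v$ is the latest value. A read of run $i$ first consults this table and otherwise uses the real memory. At the end of a round, one write is kept for each pair $(i,a)$. These writes replace older records, and the index is rebuilt. The table never has more than $O(\sum_i w_i)$ records. ∎

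**Lemma 2.4.** *Consider an $O(1)$-time computation with a known work bound $J$, whose data is not modified from outside. For every $\tau\ge1$, it can be divided into $\tau$ consecutive portions such that any $s$ consecutive portions can be executed in constant time with work $O(s\lceil J/\tau\rceil)$.*

*Proof.* Suppose that the computation has $t$ rounds. Split each round into a phase in which the processors read and compute, and a phase in which they write. Pad each phase to $J$ processors, list the $2tJ$ pairs of a phase and a processor in phase order, and cut the list evenly. A contiguous part of the list can be executed phase by phase. After a write phase, each written cell holds one of the values written to it, as the model requires. ∎

## 3. Nowhere Dense Databases

We consider a fixed schema whose relations have positive arity. The size $|D|$ of a database $D$ is its number of tuples. The vertices of its *Gaifman graph* are the values that occur in $D$. Two distinct values are adjacent if they occur in a common tuple.

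Every relational algebra query is equivalent to a first-order formula whose result is the same over each universe that contains the occurring values [AHV95]. Constants in selections can be replaced by unary singleton relations, so we assume that there are none.

A graph is a *depth-$r$ minor* of $G$ if it arises from a subgraph of $G$ by contracting disjoint connected subgraphs of radius at most $r$. A class $\mathcal C$ is *nowhere dense* if, for every $r$, some complete graph is not a depth-$r$ minor of any member of $\mathcal C$. For a linear order on the vertices, $\mathrm{WReach}_r[u]$ is the set of vertices $z$ that are joined to $u$ by a path of length at most $r$ on which $z$ is the least vertex.

**Proposition 3.1** ([NO10, NO11]; see also [DKT13, GKS17]).

*(a) Let $\mathcal C$ be nowhere dense, $r\ge1$ and $\gamma>0$. Every $m$-vertex graph in $\mathcal C$ has a linear order in which all sets $\mathrm{WReach}_r[u]$ have size $O(m^\gamma)$.*

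*(b) Let $\mathcal C$ be nowhere dense. For every $r$ there is an $s$ such that for every $k$ there is an $N$ with the following property. If $W$ is a set of at least $N$ vertices of $G\in\mathcal C$, then there are a set $Z$ of at most $s$ vertices and $k$ vertices of $W\setminus Z$ that have pairwise distance greater than $r$ in $G-Z$.*

*(c) Let $\mathcal C$ be closed under subgraphs and not nowhere dense. Then there is an $r\ge 1$ such that $\mathcal C$ contains the $r$-subdivision of every graph, in which each edge is replaced by a path with $r$ inner vertices.*

For the upper bounds we fix a nowhere dense class $\mathcal C$. We may assume that it contains the one-vertex graph and is closed under subgraphs and disjoint unions. Indeed, these operations create no new complete depth-$r$ minors with more than one vertex. By (a), graphs in $\mathcal C$ with $n^{O(1)}$ vertices have orders with $|\mathrm{WReach}_r[u]|=O(g)$.

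All entries of a database tuple belong to $\mathrm{WReach}_1$ of its largest entry. This yields the following bound.

**Observation 3.2.** *There is a small $d$ such that, for every $\mathcal C$-database and every set $U$ of values, at most $d|U|$ tuples have all their entries in $U$.*

## 4. Algorithms for Decomposing Sparse Graphs

In this section we compute, in turn, orientations, neighbourhood covers, and a tree of nested covers.

### 4.1. Orientations

**Lemma 4.1.** *Let a table of $m$ tuples of arity at most $a$ and a number $d\ge1$ be given, such that every set $U$ of values contains all entries of at most $d|U|$ tuples. In constant time and with work $O^*(m)$, each tuple can be assigned to one of its entries, its owner, such that every value owns $O(dg)$ tuples.*

*Proof.* Let $U_0$ be the set of occurring values. At the start of round $i$, all unassigned tuples lie within $U_i$. For each $v\in U_i$, let $\deg(v)$ be the number of unassigned tuples that contain $v$. We compute an estimate between $\deg(v)$ and $2\deg(v)$, and call $v$ *light* if the estimate is at most $2adg$. Every unassigned tuple with a light entry is assigned to such an entry. The values that are not light form $U_{i+1}$.

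A value receives tuples in only one round, so it owns at most $2adg$ of them. The degrees sum to at most $ad|U_i|$, and every value in $U_{i+1}$ has degree greater than $adg$. Hence $|U_{i+1}|\le|U_i|/g$, and $O(1/\delta)$ rounds suffice. ∎

### 4.2. Neighbourhood Covers

Covers are usually obtained by taking minima in a suitable vertex order. In the following proof such an order occurs only in the analysis.

**Lemma 4.2.** *Let $r\ge1$. Given $G\in\mathcal C$ with $m=n^{O(1)}$ vertices, the following can be computed in constant time with work $O^*(m)$:*

- *for each vertex $u$, a small set $H(u)\ni u$, together with a walk of length at most $5r$ from $u$ to each member of $H(u)$;*
- *for each vertex $v$, a centre $\mathrm{ctr}(v)$ that belongs to $H(u)$ for every $u$ at distance at most $r$ from $v$.*

*Proof.* We construct sets $P_1,\dots,P_{2r}$ of arcs. An arc in $P_j$ has *length* $j$ and carries a walk of length $j$ in $G$ between its two distinct ends. Each $P_j$ is an orientation of a set $E_j$ of unordered pairs.

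Let $E_1=E(G)$. For $j>1$, the set $E_j$ consists of the pairs $\{u,v\}$ with $u\ne v$ for which there are arcs $(x,u)\in P_a$ and $(x,v)\in P_b$ with $a+b=j$. For each pair we select one such choice of two arcs and concatenate their walks. We then apply Lemma 4.1 to $E_j$ and direct each pair away from its owner.

We show by induction that there are small numbers $d_j$ with two properties. Every vertex is the tail of at most $d_j$ arcs of $P_1\cup\dots\cup P_j$, and it is an inner vertex of the walks of at most $d_j$ of these arcs. Fix an order in which all sets $\mathrm{WReach}_{2r}[u]$ have size at most $w=O(g)$. For $j=1$ there are no inner vertices, and every set $U$ spans at most $w|U|$ edges, so Lemma 4.1 applies.

Let $j>1$ and $d=d_{j-1}$. If $z$ is an inner vertex of the walk of a pair in $E_j$, then $z$ is the common tail of the two selected arcs or an inner vertex of one of them. In each case there are at most $d^2$ possibilities for the two arcs. Thus $z$ is an inner vertex for at most $2d^2$ pairs in $E_j$.

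Now consider a pair in $E_j$ with both ends in a set $U$, and let $z$ be the least vertex on its walk. Then $z$ belongs to $\mathrm{WReach}_{2r}$ of both ends. There are at most $w|U|$ such pairs for which $z$ is an end, and at most $2d^2w|U|$ for which it is an inner vertex. Lemma 4.1 therefore applies with the small bound $w(1+2d^2)$. This completes the induction.

We write $u\Rightarrow_\ell v$ if a possibly empty directed sequence of arcs of total length at most $\ell$ leads from $u$ to $v$. Let $H_\ell(u)=\{v: u\Rightarrow_\ell v\}$ and $H(u)=H_{5r}(u)$. For $\ell\le5r$, these sets are small. They are computed, together with the walks, by boundedly many joins. Three claims yield the centres.

*(1) If $u$ and $v$ have distance at most $r$, then $H_r(u)\cap H_r(v)\ne\emptyset$.* Ignoring directions, connect $u$ to $v$ by a sequence of arcs of total length at most $r$, with as few arcs as possible. Suppose that two consecutive arcs $(x,y)$ and $(x,y')$ both leave the vertex $x$ between them. If $y=y'$, both can be dropped. Otherwise they can be replaced by one arc between $y$ and $y'$ of the same total length. Both cases contradict minimality. So the sequence consists of forward arcs followed by backward arcs, and the vertex at which they meet lies in both sets.

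*(2) If $y,z\in H_r(v)$, then $y\Rightarrow_{2r}z$ or $z\Rightarrow_{2r}y$.* Choose a vertex $x$ and directed sequences from $x$ to $y$ and from $x$ to $z$, of combined length at most $2r$ and with as few arcs as possible. Suppose that both are non-empty, with first arcs $(x,y')$ and $(x,z')$. If $y'=z'$, we can start from $y'$ instead. Otherwise there is an arc between $y'$ and $z'$ whose length is the sum of the lengths of the two first arcs. We can start from its tail and use it in place of these two arcs. Both cases contradict minimality, so one of the sequences is empty.

*(3) Some $c\in H_r(v)$ satisfies $y\Rightarrow_{4r}c$ for all $y\in H_r(v)$.* Let $I(c)=\{z\in H_r(v):z\Rightarrow_{2r}c\}$, and choose $c\in H_r(v)$ such that $I(c)$ is largest. Suppose that some $y\in H_r(v)$ has no $z\in I(c)$ with $y\Rightarrow_{2r}z$. Then $y\notin I(c)$, and (2) gives $I(c)\cup\{y\}\subseteq I(y)$, a contradiction. Hence every $y$ satisfies $y\Rightarrow_{2r}z\Rightarrow_{2r}c$ for some $z$.

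The algorithm tests all pairs from $H_r(v)$ and lets $\mathrm{ctr}(v)$ be any vertex $c$ as in (3). If $u$ has distance at most $r$ from $v$, then (1) and (3) give $u\Rightarrow_{5r}\mathrm{ctr}(v)$. ∎

### 4.3. Separation Trees

**Definition 4.3.** An *$r$-separation tree* of $G=(V,E)$ is a rooted tree in which every node $\alpha$ has a *cluster* $X_\alpha\subseteq V$, a set $Y_\alpha\subseteq X_\alpha$ of *residents*, and a *separator* $S_\alpha\subseteq V$, such that the following conditions hold.

- **(T1)** The residents of the root are all of $V$. For each node $\alpha$, the resident sets of its children are non-empty and partition $Y_\alpha\setminus S_\alpha$.
- **(T2)** If $\beta$ is a child of $\alpha$, then $X_\beta\subseteq X_\alpha$, and $X_\beta$ contains all vertices that have distance at most $r$ from $Y_\beta$ in $G-S_\alpha$.
- **(T3)** The depth and the sizes of the separators are bounded by a constant that depends only on $\mathcal C$ and $r$.
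- **(T4)** Every vertex belongs to a small number of clusters.

By (T1), the nodes at which a vertex $v$ is resident form a path. This *home path* starts at the root and ends at a node whose separator contains $v$.

**Proposition 4.4.** *Let $r\ge1$. An $r$-separation tree of a graph $G=(V,E)\in\mathcal C$ with $V\subseteq\{1,\dots,n\}$ can be computed in constant time with work $O^*(|V|)$.*

*Proof.* The root has $X=Y=V$ and $S=\emptyset$. To construct the children of a node $\alpha$, we apply Lemma 4.2 to the graph $A_\alpha=G[X_\alpha\setminus S_\alpha]$. For each vertex $c$ that is the centre of some vertex in $Y_\alpha\setminus S_\alpha$, we create a child $\beta$ with
$$c_\beta=c,\qquad Y_\beta=\{v\in Y_\alpha\setminus S_\alpha:\mathrm{ctr}(v)=c\},\qquad X_\beta=\{u\in V(A_\alpha):c\in H(u)\}.$$
For $u\in X_\beta$, let $W_\beta(u)$ be the computed walk from $u$ to $c_\beta$ in $A_\alpha$. The separator $S_\beta$ consists of $S_\alpha$ and the vertices of all walks $W_\gamma(c_\beta)$, where $\gamma$ ranges over the non-root ancestors of $\beta$, including $\beta$. These walks exist because $c_\beta\in X_\beta\subseteq X_\gamma$. In particular, $c_\beta\in S_\beta$.

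Condition (T1) holds by construction. For (T2), let $v\in Y_\beta$. The ball of radius $r$ around $v$ in $G-S_\alpha$ lies in $X_\alpha\setminus S_\alpha$. This is trivial if $\alpha$ is the root. Otherwise it follows by induction, since separators grow along branches. The ball thus coincides with the corresponding ball in $A_\alpha$, which is contained in $X_\beta$ by Lemma 4.2.

For (T3), take $s$ from Proposition 3.1(b) for the radius $5r$, and take $N$ for $k=2s+2$. Suppose that there is a branch $\alpha_0,\dots,\alpha_N$, and abbreviate $c_i=c_{\alpha_i}$ and $A_i=A_{\alpha_i}$. The graphs $A_i$ are nested, and $c_i$ belongs to $A_{i-1}$ but not to $A_i$. So $c_1,\dots,c_N$ are distinct. We obtain a set $Z$ with $|Z|\le s$ and indices $i_1<\dots<i_{2s+2}$ whose centres have pairwise distance greater than $5r$ in $G-Z$.

For $i<j$, the walk $W_{\alpha_i}(c_j)$ joins $c_j$ to $c_i$, lies in $A_{i-1}$, and is disjoint from $A_j$. Hence the $s+1$ walks for the index pairs $(i_1,i_2),(i_3,i_4),\dots$ are pairwise disjoint. One of them avoids $Z$, and its length is at most $5r$, a contradiction. So the depth is less than $N$, and separators have at most $N^2(5r+1)$ vertices.

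A vertex $u$ of $A_\alpha$ belongs to the clusters of at most $|H(u)|$ children of $\alpha$. Since $N$ does not depend on $\delta$, condition (T4) follows.

A node is named by the sequence of centres on its branch, which takes boundedly many words. All nodes of one depth are processed together, by applying Lemma 4.2 to the disjoint union of their graphs $A_\alpha$. By (T4), this union has size $O^*(|V|)$. Its edges are obtained by fetching, for each edge of $G$, the clusters of one end and testing the other end. ∎

## 5. Algorithms for Finding Representatives

Throughout this section, $B$ is a $\mathcal C$-database with Gaifman graph $G=(V,E)$. We regard $B$ as a structure with universe $V$ that has $E$ as an additional relation.

For a tuple $\bar a$ over $V$, let $\mathrm{tp}_0(\bar a)$ be the set of atomic formulas that it satisfies, and let
$$\mathrm{tp}_j(\bar a)=\big(\mathrm{tp}_0(\bar a),\ \{\mathrm{tp}_{j-1}(\bar ab):b\in V\}\big).$$
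Two tuples have the same type $\mathrm{tp}_j$ if and only if they satisfy the same formulas of quantifier rank at most $j$. Equivalently, Duplicator wins the $j$-round Ehrenfeucht–Fraïssé game on them. For fixed $j$ and fixed tuple length, there are boundedly many types.

For $T\subseteq V$, we write $u\equiv_j^Tv$ if $\mathrm{tp}_j(u\bar t)=\mathrm{tp}_j(v\bar t)$, where $\bar t$ lists $T$. The set $T$ may be arbitrarily large.

### 5.1. Exchanging Distant Vertices

**Lemma 5.1.** *Let $S,T\subseteq V$, let $\bar s$ list $S$, and let $u,v\in V\setminus S$ satisfy $\mathrm{tp}_j(\bar su)=\mathrm{tp}_j(\bar sv)$. Suppose that, in $G-S$, the vertices $u$ and $v$ have distance greater than $2^{j+1}$ from each other and from $T\setminus S$. Then $u\equiv_j^Tv$.*

*Proof.* Distances are taken in $G-S$, and elements of $S$ have infinite distance from everything. We prove the following statement by induction on $i$. If $\bar a$ and $\bar b$ avoid $S$ and
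$$\mathrm{tp}_i(\bar s\bar a)=\mathrm{tp}_i(\bar s\bar b),\qquad \mathrm{dist}(\bar a,\bar b)>2^{i+1},\qquad \mathrm{dist}(\bar a\bar b,\bar c)>2^i,$$
then $\mathrm{tp}_i(\bar s\bar a\bar b\bar c)=\mathrm{tp}_i(\bar s\bar b\bar a\bar c)$. The lemma follows with $\bar a=u$, $\bar b=v$ and $\bar c=\bar t$.

In a true atomic formula, the elements outside $S$ have pairwise distance at most 1. They therefore come from only one of $\bar a$, $\bar b$ and $\bar c$. Since $\mathrm{tp}_0(\bar s\bar a)=\mathrm{tp}_0(\bar s\bar b)$, the two atomic types in question agree. This settles the case $i=0$.

Let $i>0$ and $d\in V$. By symmetry, it suffices to find $d'$ with $\mathrm{tp}_{i-1}(\bar s\bar a\bar b\bar cd)=\mathrm{tp}_{i-1}(\bar s\bar b\bar a\bar cd')$.

Suppose first that $\mathrm{dist}(d,\bar a)\le2^{i-1}$. Choose $d'$ with $\mathrm{tp}_{i-1}(\bar s\bar ad)=\mathrm{tp}_{i-1}(\bar s\bar bd')$. By repeatedly quantifying midpoints, distance at most $2^{i-1}$ can be expressed with rank $i-1$ and parameters $\bar s$. Hence $\mathrm{dist}(d',\bar b)\le2^{i-1}$. The tuples $\bar ad$ and $\bar bd'$ then have distance greater than $2^i$ from each other and greater than $2^{i-1}$ from $\bar c$. The induction hypothesis applies to them and gives the desired equality.

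The case $\mathrm{dist}(d,\bar b)\le2^{i-1}$ is symmetric. In the remaining case, we take $d'=d$ and apply the induction hypothesis with $\bar cd$ in place of $\bar c$. ∎

The radius in this lemma depends on the rank but not on $|S|$ or $|T|$. It can therefore be fixed before the separation tree is built.

### 5.2. Representative Structures

**Definition 5.2.** A *representative structure of rank $j$* for $B$ maintains growing sets $T\subseteq K\subseteq V$ and, implicitly, a map $\rho\colon V\to K$ with $v\equiv_j^T\rho(v)$ for all $v$. The elements of $T$ are called *terminals*. Initially, $T$ is empty and $K$ is small. The structure supports two constant-time operations.

- $\mathtt{Add}(T')$ adds the set $T'\subseteq V$ to $T$ and returns the elements that are new in $K$. The work is $O^*(|T'|)$.
- $\mathtt{Expand}(K')$, for $K'\subseteq K$, returns $K'\cup\rho^{-1}(K')$. The work is $O^*(m)$ for an output of size $m$.

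Consider an $r$-separation tree of $G$ with $r\ge2^{j+1}$, and fix a list $\bar s_\alpha$ of each separator. For $v\in Y_\alpha\setminus S_\alpha$, the *colour of $v$ at $\alpha$* is $\mathrm{tp}_j(\bar s_\alpha v)$. By (T3), there are boundedly many colours.

**Lemma 5.3.** *Given such a tree and all colours, a representative structure of rank $j$ can be built in constant time with work $O^*(|B|)$.*

*Proof.* An *entry* is a triple $(\alpha,\chi,\beta)$ such that $\beta$ is a child of $\alpha$ and some resident of $\beta$ has colour $\chi$ at $\alpha$. We fix one such resident as the *witness* of the entry.

A node is *hit* if its cluster contains a terminal. In addition, each node is marked as *open* or *closed*. We maintain two invariants.

- **(I1)** The root, all hit nodes, and the parents of all open nodes are open. If $\alpha$ is open, then $S_\alpha\subseteq K$.
- **(I2)** Suppose that $\alpha$ is open and there is an entry $(\alpha,\chi,\beta)$ for which $\beta$ is not hit. Then the witness $u$ of one such entry is stored as the *delegate* of $(\alpha,\chi)$. It belongs to $K$, and all children of $\alpha$ whose clusters contain $u$ are open.

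*The map $\rho$.* If the entire home path of $v$ is open, then $v\in K$ by (I1), and we let $\rho(v)=v$. This applies to all terminals, so $T\subseteq K$.

Otherwise, let $\beta$ be the first closed node on the home path, $\alpha$ its parent, and $\chi$ the colour of $v$ at $\alpha$. Since $\beta$ is not hit, the pair $(\alpha,\chi)$ has a delegate $u$, and we let $\rho(v)=u$. Both $u$ and $v$ are residents of children of $\alpha$ that are not hit. By (T2), both have distance greater than $r$ from $T\setminus S_\alpha$ in $G-S_\alpha$. Moreover, $u\notin X_\beta$, because otherwise $\beta$ would be open by (I2). So $u$ and $v$ also have distance greater than $r$ from each other. They have the same colour, and Lemma 5.1 gives $v\equiv_j^Tu$.

*Stored data.* We sort the entries, so that those of each pair $(\alpha,\chi)$ form an interval. Each entry carries two flags, which say that $\beta$ is not hit and that $\beta$ is closed. Both flag arrays are prepared as in Lemma 2.2. Indexes provide, for a vertex, its home path and the clusters that contain it; for a node $\beta$, its boundedly many entries $(\alpha,\chi,\beta)$; and for such an entry, the residents of $\beta$ with colour $\chi$ at $\alpha$. Membership in $K$ is recorded by a flag at each vertex. All this has size $O^*(|B|)$.

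*The operation $\mathtt{Add}$.* We first mark all nodes whose clusters meet $T'$ as hit and clear the corresponding flags. We then proceed from the root downwards. At each depth we *visit*, in parallel, the nodes whose clusters meet $T'$ and the nodes that were requested at the previous depth. A visit of $\alpha$ consists of the following steps.

1. Open $\alpha$, clear the flags that mark it as closed, and add $S_\alpha$ to $K$.
2. For each colour $\chi$, search for an entry $(\alpha,\chi,\beta)$ for which $\beta$ is not hit. If there is one, make its witness the delegate of $(\alpha,\chi)$ and add it to $K$.
3. Request all children of $\alpha$ whose clusters contain one of these delegates.

Clusters shrink along branches, so the parent of every visited node is visited. Hence (I1) is preserved. A delegate at $\alpha$ can become invalid only if a child of $\alpha$ becomes hit. In that case $\alpha$ is visited, so (I2) is preserved as well.

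Let $h$ be the small bound from (T4). If $m_i$ nodes are visited at depth $i$, then $m_0\le1$ and $m_{i+1}\le h|T'|+O(h)\,m_i$. By (T3), the total work is $O^*(|T'|)$. To initialise the structure, we start with all nodes closed and run the same procedure with $T'=\emptyset$ and a request for the root.

*The operation $\mathtt{Expand}$.* For each $u\in K'$, we inspect its home path to find the pairs $(\alpha,\chi)$ whose delegate is $u$. We list their entries $(\alpha,\chi,\beta)$ with closed $\beta$ and fetch the corresponding residents. Together with $K'$, these vertices form the required output. By (I1), a home path contains at most one closed node with an open parent. The listed entries therefore contribute non-empty, pairwise disjoint sets, which gives the work bound. ∎

### 5.3. Computing Types

Lemma 5.3 needs the colours. They can be computed from the structures of smaller rank.

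**Proposition 5.4.** *For every $p$, representative structures of ranks $0,\dots,p$ for $B$ can be built in constant time with work $O^*(|B|)$. For $j\le p$, the structures of ranks below $j$, in their initial state, allow the types $\mathrm{tp}_j$ of $m$ given tuples of fixed length to be computed in constant time with work $O^*(m)$.*

*Proof.* We compute $G$, indexes for all relations, and a $2^{p+1}$-separation tree. We then proceed by induction on $j$. The types $\mathrm{tp}_0$ are obtained by index lookups.

Let $j>0$. For each given tuple $\bar a$, we perform an independent run (Lemma 2.3) that adds the entries of $\bar a$ as terminals to the structure of rank $j-1$. Let $K(\bar a)$ be the resulting set $K$. It is small, and by Definition 5.2,
$$\{\mathrm{tp}_{j-1}(\bar ab):b\in V\}=\{\mathrm{tp}_{j-1}(\bar ab):b\in K(\bar a)\}.$$
By induction, we compute the types of the $O^*(m)$ tuples on the right. For each $\bar a$, they are collected by concurrent writes into one flag per possible type. This yields $\mathrm{tp}_j(\bar a)$.

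For every $j$, applying this procedure to the $O(|B|)$ tuples $\bar s_\alpha v$ gives the colours of rank $j$. Lemma 5.3 then gives the structure of rank $j$. ∎

## 6. Query Evaluation

We first show that nowhere denseness is necessary on subgraph-closed classes, and then present the algorithm.

### 6.1. Lower Bound

Circuits have NOT gates and AND and OR gates of unbounded fan-in. The following is the simulation of Stockmeyer and Vishkin [SV84]. We include the argument because the exponents must not depend on the algorithm.

**Lemma 6.1.** *An $O(1)$-time algorithm with words of $O(\log m)$ bits, at most $W$ input words and work at most $W$ can be simulated by constant-depth circuits of size $O(W^3m)$.*

*Proof.* The memory is not represented explicitly. For each of the $O(W)$ reads, the circuit compares the address with those of the $O(W)$ input words and earlier writes. It selects the latest match and breaks ties by processor number. This takes $O(W^2)$ word operations per read.

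Each output bit of a word operation has a fan-in two circuit of depth $O(\log\log m)$; for division see [BCH86]. Cut this circuit into boundedly many layers of depth at most $\frac12\log\log m$. Every gate at the top of a layer depends on at most $\sqrt{\log m}$ inputs of the layer, so it can be replaced by a disjunctive normal form. A word operation thus has constant-depth circuits of size $m^{o(1)}$. ∎

**Theorem 6.2.** *Let $\mathcal C$ be closed under subgraphs and not nowhere dense. For every integer $c\ge1$, there is a Boolean conjunctive query that no $O(1)$-time algorithm evaluates on all $\mathcal C$-databases with work $O(\mathsf{IN}^c)$. This holds even for $n=O(\mathsf{IN})$.*

*Proof.* Take $r$ from Proposition 3.1(c) and let $k=4(6c+1)$. We encode a graph $H$ on $\{1,\dots,m\}$ as a database. The unary relation $U$ contains $1,\dots,m$. For all $a<b$, the binary relation $R$ contains a directed path from $a$ to $b$ with $r$ fresh inner vertices. Let $z_{ab}$ be the first of them. The binary relation $F$ contains $(z_{ab},z_{ab})$ if $ab$ is an edge of $H$, and $(z_{ab},a)$ otherwise.

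The Gaifman graph is the $r$-subdivision of a complete graph, so it belongs to $\mathcal C$. We have $\mathsf{IN}=\Theta(m^2)$ and $n=O(m^2)$. The array lengths depend only on $m$, and each input word depends on at most one adjacency bit of $H$.

The query asks for $x_1,\dots,x_k$ in $U$ and, for all $i<j$, for an $R$-path from $x_i$ to $x_j$ with $r$ inner vertices whose first inner vertex $z$ satisfies $F(z,z)$. It holds if and only if $H$ has a $k$-clique.

By Lemma 6.1, an algorithm with work $O(\mathsf{IN}^c)$ would yield constant-depth circuits of size $O(m^{6c+1})=O(m^{k/4})$ for the $k$-clique problem on $m$-vertex graphs. Rossman [Ros08] proved that, for fixed $k$, such circuits need size $\omega(m^{k/4})$. ∎

### 6.2. Algorithm and Upper Bound

**Theorem 6.3.** *Let $\mathcal C$ be nowhere dense and $\varepsilon>0$. Let $q$ be a relational algebra query, or a first-order query under the active domain semantics. There is an $O(1)$-time algorithm on an Arbitrary CRCW PRAM that, given a non-empty $\mathcal C$-database $D$ with values in $\{1,\dots,n\}$, computes $q(D)$ with work $O((\mathsf{IN}+\mathsf{OUT})\,n^\varepsilon)$. The output is a table without duplicates.*

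*Proof.* Let $\varphi(x_1,\dots,x_k)$ express $q$, and let $p$ be $k$ plus the quantifier rank of $\varphi$. We apply Proposition 5.4 to $B=D$. If $k=0$, the type $\mathrm{tp}_p$ of the empty tuple determines the answer.

Otherwise, let $L_0$ consist of the empty tuple, and for $i\ge1$ let $L_i$ be the projection of $q(D)$ onto its first $i$ attributes. To obtain $L_i$ from $L_{i-1}$, we perform the following independent run for each $\bar a\in L_{i-1}$.

1. Add the entries of $\bar a$ as terminals to the structure of rank $p$. The resulting set $K$ is small.
2. Compute $\mathrm{tp}_p(\bar ab)$ for all $b\in K$. Let $K'$ consist of those $b$ for which $\exists x_{i+1}\dots\exists x_k\,\varphi(\bar a,b,x_{i+1},\dots,x_k)$ holds.
3. Output $\bar ab$ for all $b$ returned by $\mathtt{Expand}(K')$.

Step 2 uses only the structures of smaller rank, which are in their initial state. Each $b$ satisfies the formula in Step 2 if and only if $\rho(b)$ does. So the run outputs exactly the extensions of $\bar a$ in $L_i$. If there are $m$ of them, its work is $O^*(m)$.

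Since $|L_i|\le\mathsf{OUT}$ for $i\ge1$, Lemma 2.3 bounds the total work by $O^*(\mathsf{IN}+\mathsf{OUT})$. It remains to choose $\delta$ sufficiently small. ∎

For this output format the bound cannot be improved to linear work. By [KSS26, Theorem 5.1], this fails already for the semijoin of two unary relations, whose Gaifman graph has no edges.

The theorem also answers the question from [PST18] about circuits for nowhere dense classes, for each fixed sentence.

**Corollary 6.4.** *For every nowhere dense class $\mathcal C$ and first-order sentence $\varphi$, there are circuits of constant depth and size $O(n^8)$ that decide $\varphi$ on the $n$-vertex graphs in $\mathcal C$, given by their adjacency matrices.*

*Proof.* Compact the adjacency matrix into an edge table, add a unary relation for the vertices, and apply Theorem 6.3. This takes work $O(n^{2.1})$, and Lemma 6.1 applies. ∎

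## 7. Query Evaluation under Changes

We now let the database change. We do not update the separation tree. Instead, we keep the tree of an earlier snapshot and turn all values touched since then into terminals. Their representatives form a much smaller $\mathcal C$-database, which is maintained recursively.

A *guard* is a non-empty conjunction of unary atoms in one variable. A *guarded formula of width $p$* has the form
$$\psi(x_0)\;=\;\gamma_0(x_0)\wedge Q_1x_1{\in}\gamma_1\ \cdots\ Q_px_p{\in}\gamma_p\ \ \theta(x_0,\dots,x_p),$$
where the $\gamma_i$ are guards, $Q_i\in\{\exists,\forall\}$, and $\theta$ is quantifier-free. Its result $\psi(D)$ does not depend on the choice of a universe.

An *instruction* inserts a tuple, deletes a tuple, or is blank. An instruction sequence is *legal* for a database if all databases that arise while it is executed in order are $\mathcal C$-databases.

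### 7.1. Reduction to a Smaller Database

**Lemma 7.1.** *For every guarded formula $\psi$ there is a guarded formula $\psi'$ of the same width, over a schema with additional unary relations, for which the following holds.*

*From a $\mathcal C$-database $B$, a translator and a small instruction sequence $\sigma_0'$ can be computed in constant time with work $O^*(|B|)$. The translator receives non-empty instruction sequences $\sigma_1,\sigma_2,\dots$ and turns each $\sigma_t$ into a sequence $\sigma'_t$, in constant time with work $O^*(|\sigma_t|)$. If $\sigma_1\cdots\sigma_t$ is legal for $B$ and produces $D$, then*

*(a) $\sigma'_0\cdots\sigma'_t$ is legal for the empty database and produces a database $D'$ with $\psi'(D')\subseteq\psi(D)$;*

*(b) given $\psi'(D')$, the translator computes $\psi(D)$ in constant time with work $O^*(|\psi(D)|)$.*

*Proof.* Let $p$ be the width of $\psi$. The formula $\psi'$ results from adding an atom $K_i(x_i)$ to the guard $\gamma_i$, for $i=0,\dots,p$.

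*The translator.* Let $V$ be the set of values of $B$. By Observation 3.2 and Lemma 4.1, we can assign owners to the tuples of $B$ such that each value owns a small number of tuples. By Proposition 5.4, we build $p+1$ representative structures $\mathcal R_0,\dots,\mathcal R_p$ of rank $p$ for $B$.

Let $T$ be the set of values that have occurred in instructions, and let $K_{-1}=T$. The terminal set of $\mathcal R_i$ is $K_{i-1}\cap V$. The set $K_i$ is the union of $T\setminus V$ and the set $K$ of $\mathcal R_i$. Thus
$$T\subseteq K_0\subseteq\dots\subseteq K_p.$$
When $\sigma_t$ arrives, we add its values from $V$ to $\mathcal R_0$, add the returned elements to $\mathcal R_1$, and so on. The sequence $\sigma_t'$ consists of three parts, in this order:

1. insertions that bring the unary relations $K_0,\dots,K_p$ up to date;
2. insertions of all tuples of $B$ whose owners have just entered $K_p$;
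3. a copy of $\sigma_t$.

The sequence $\sigma'_0$ is obtained in the same way by passing the initial sets of representatives along the chain. As the chain has bounded length, the work bounds for building and translating follow.

*The database $D'$.* A tuple inserted in part 2 has not occurred in an earlier sequence, since otherwise its owner would already have been in $K_p$. It is therefore still present in the actual database. Part 3 acts on both databases in the same way. Apart from the relations $K_i$, the translated database is thus at all times a subset of the actual one. Hence the translated sequence is legal.

Furthermore, $D$ and $D'$ agree on every tuple of the original schema whose entries lie in $K_p$. If the tuple has occurred in an instruction, the last such instruction decides its presence in both databases. Otherwise it is in each of them if and only if it is in $B$.

*Equivalence in $D$.* We regard $D$ as a structure with universe $V\cup T$. Let $\rho_i$ be the map of $\mathcal R_i$, extended by the identity on $T\setminus V$. We claim:

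$(\ast)$ In $D$, the elements $b$ and $\rho_i(b)$ satisfy the same formulas of rank at most $p$ with parameters from $K_{i-1}$.

This is trivial for $b\notin V$. For $b\in V$, Duplicator answers moves in $T\setminus V$ by the same element. She answers all other moves by her winning strategy on $B$ with the elements of $K_{i-1}\cap V$ as parameters. The resulting partial bijection fixes $K_{i-1}\supseteq T$ pointwise and preserves the relations of $B$. Tuples within $T$ are mapped to themselves. Tuples that are not within $T$ are mapped to tuples that are not within $T$, and on all such tuples $D$ agrees with $B$. So the map preserves the relations of $D$, which proves $(\ast)$.

*Correctness.* Let $\psi_i$ and $\psi_i'$ be the subformulas that follow the guard of $x_i$ in $\psi$ and $\psi'$. We show by downward induction on $i$ that, for all $a_0,\dots,a_i\in K_i$,
$$D\models\psi_i(a_0,\dots,a_i)\iff D'\models\psi'_i(a_0,\dots,a_i).$$
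For $i=p$, this holds because the databases agree on $K_p$. For the step from $i$ to $i-1$, let $\bar a$ be a tuple over $K_{i-1}$. By $(\ast)$, each $b$ agrees with $\rho_i(b)\in K_i$ on $\gamma_i(\cdot)$ and on $\psi_i(\bar a,\cdot)$. The quantifier $Q_i$ can therefore be restricted to $K_i$, where the induction hypothesis applies.

The case $i=0$ gives $\psi'(D')=\psi(D)\cap K_0$, which completes (a). By $(\ast)$, we have $b\in\psi(D)$ if and only if $\rho_0(b)\in\psi'(D')$. Hence $\psi(D)$ is the union of $\psi'(D')$ and the result of $\mathtt{Expand}(\psi'(D')\cap V)$ on $\mathcal R_0$. This proves (b). ∎

### 7.2. Maintaining Guarded Formulas

A *maintainer* for $\psi$ with *capacity* $M$ and *overhead* $\lambda$ stores a database $D$, which is initially empty. It offers three constant-time operations with the following worst-case bounds.

- Initialisation takes work $O(\lambda)$.
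- $\mathtt{Update}(\sigma)$ executes a non-empty legal sequence with work $O(\lambda|\sigma|)$, provided that the database never has more than $M$ tuples.
- $\mathtt{List}$ returns $\psi(D)$ with work $O(\lambda(|\psi(D)|+1))$.

**Lemma 7.2.** *Let $\eta,\xi>0$, $\mu\ge\eta$ and $\kappa\ge2\eta$. Suppose that every guarded formula of width $p$, over any schema, has a maintainer with capacity $n^\mu$ and overhead $n^\kappa$. Then every such formula has a maintainer with capacity $n^{\mu+\eta}$ and overhead $n^{\kappa+\xi}$.*

*Proof.* Let $\psi$ be given, and let $M=n^{\mu+\eta}$ and $\tau=\lceil n^{\mu-\eta}\rceil$. Note that $M/\tau\le n^{2\eta}\le n^\kappa$.

A *worker* for a snapshot $B$ consists of the translator of Lemma 7.1 and one of the assumed maintainers for $\psi'$, which receives the translated sequences. Building a worker, including the execution of $\sigma_0'$, takes work $O^*(|B|+n^\kappa)$. Feeding it a sequence $\sigma$ takes work $O^*(n^\kappa|\sigma|)$. It lists $\psi(D)$ with work $O^*(n^\kappa(|\psi(D)|+1))$.

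No worker will be fed more than $3\tau$ instructions. Its inner maintainer thus receives $O^*(\tau)$ instructions in total. For sufficiently small $\delta$ this is at most $n^\mu$, so its capacity is respected.

We log the incoming instructions and divide them into *epochs* $0,1,2,\dots$ of $\tau$ instructions each. Let $B_e$ be the database at the start of epoch $e$. At any time, one worker is *active*: it is fed the instructions as they arrive, and it answers $\mathtt{List}$. The worker for $B_0$ is built at once and is active in epochs 0, 1 and 2. For $e\ge1$, the worker for $B_e$ goes through three stages.

1. During epoch $e$, we compute $B_e$ from $B_{e-1}$ and the log, by sorting the instructions and keeping the last one for each tuple. We then build the worker. By Lemma 2.4, this job is divided into $\tau$ portions, one per arriving instruction. A portion costs $O^*(n^\kappa)$.
2. During epoch $e+1$, the worker is fed two logged instructions per arriving instruction, starting with those of epoch $e$. After $i\le\tau$ arrivals, the required $2i\le\tau+i$ instructions are available. At the end of the epoch, the worker is up to date.
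3. During epoch $e+2$, the worker is active. Afterwards it is discarded.

A call $\mathtt{Update}(\sigma)$ with $|\sigma|\le\tau$ meets at most two epochs. We split it at the boundary, and each part causes boundedly many constant-time calls. The work is $O^*(n^\kappa|\sigma|)$.

If $|\sigma|>\tau$, we compute the new database directly from the snapshot of the active worker, the log and $\sigma$. We discard all workers and start again with this database as $B_0$. The work is $O^*(M+|\sigma|+n^\kappa)$, which is again $O^*(n^\kappa|\sigma|)$.

Initialisation builds a worker for the empty database. Finally, we choose $\delta$ such that all small factors are $O(n^\xi)$. ∎

**Proposition 7.3.** *For every guarded formula and every $\varepsilon>0$, there is a maintainer with overhead $n^\varepsilon$ whose capacity suffices for all $\mathcal C$-databases with values in $\{1,\dots,n\}$.*

*Proof.* Let $p$ be the width and $\eta=\varepsilon/(p+3)$. For capacity $n^\eta$, we store the database as a table and answer $\mathtt{List}$ by trying all assignments of the $p+1$ variables. The quantifiers are evaluated by concurrent writes. This gives overhead $n^{(p+2)\eta}$ for every guarded formula of width $p$.

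We apply Lemma 7.2 exactly $L=\lceil1/\eta\rceil$ times, with $\xi=\eta/L$. The resulting maintainer has capacity at least $n^{1+\eta}$ and overhead $n^{(p+3)\eta}=n^\varepsilon$. This capacity suffices by Observation 3.2. ∎

### 7.3. Maintaining Relational Algebra Queries

A *change* either inserts a non-empty set of tuples or deletes a non-empty set of tuples.

**Theorem 7.4.** *Let $\mathcal C$ be nowhere dense, $q$ a relational algebra query and $\varepsilon>0$. Consider an initially empty database with values in $\{1,\dots,n\}$ that is a $\mathcal C$-database after every change. There is a dynamic algorithm on an Arbitrary CRCW PRAM with the following properties.*

*(a) It is initialised in constant time with work $O(n^\varepsilon)$.*

*(b) It processes every change in constant time and outputs the tuples that enter and the tuples that leave the result of $q$. If the change has $b$ tuples and the output has $b'$ tuples, the worst-case work is $O((b+b')\,n^\varepsilon)$.*

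*Proof.* Let $\varphi(x_1,\dots,x_k)$ express $q$. We use an extended schema with two copies, *old* and *new*, of each relation. It also has a unary relation $\mathit{Dom}$, which contains the value 1 and all values seen so far, and unary relations $P_1,\dots,P_k$, which are empty. We may assume that $k\ge1$, since a Boolean query can be given a free variable that ranges over a singleton relation.

Between changes, the two copies are equal. To process a change, we apply it to the new copy and extend $\mathit{Dom}$, then compute the output, and finally apply it to the old copy. The change only inserts or only deletes. Both copies are therefore always contained in the larger of the databases before and after the change. Hence all instruction sequences involved are legal.

Let $\chi$ be one of the formulas $\varphi^{\mathrm{new}}\wedge\neg\varphi^{\mathrm{old}}$ and $\varphi^{\mathrm{old}}\wedge\neg\varphi^{\mathrm{new}}$, with all variables restricted to $\mathit{Dom}$. We have to list the result of $\chi$. For $i=1,\dots,k$, let
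$$\psi_i(x_i)=\mathit{Dom}(x_i)\wedge\exists x_1{\in}P_1\cdots\exists x_{i-1}{\in}P_{i-1}\ \exists x_{i+1}{\in}\mathit{Dom}\cdots\exists x_k{\in}\mathit{Dom}\ \ \chi.$$
Since $\mathit{Dom}$ is non-empty, $\chi$ can be put into prenex form, which makes $\psi_i$ a guarded formula. For both choices of $\chi$ and each $i$, we keep a maintainer for $\psi_i$ with overhead $n^{\varepsilon/2}$, as given by Proposition 7.3. Updating these maintainers takes work $O(b\,n^{\varepsilon/2})$.

Let $L_0$ consist of the empty tuple, and for $i\ge1$ let $L_i$ be the projection of the result of $\chi$ onto the first $i$ attributes. For each $(a_1,\dots,a_{i-1})\in L_{i-1}$, we perform an independent run on the maintainer for $\psi_i$. It inserts $P_1(a_1),\dots,P_{i-1}(a_{i-1})$ and calls $\mathtt{List}$, which returns exactly the values that extend the tuple to a member of $L_i$.

The bounds for maintainers hold in the worst case, so they apply to each of these runs. By Lemma 2.3, computing $L_i$ takes work $O^*\big(n^{\varepsilon/2}(|L_{i-1}|+|L_i|)\big)$ and leaves the maintainers unchanged. Since $|L_i|\le b'$ for $i\ge1$, the theorem follows by choosing $\delta$ sufficiently small. ∎

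Together, the results give the announced characterisation.

**Corollary 7.5.** *For a graph class $\mathcal C$ that is closed under subgraphs, the following statements about $\mathcal C$-databases are equivalent.*

1. *$\mathcal C$ is nowhere dense.*
2. *For every relational algebra query and every $\varepsilon>0$, there is an $O(1)$-time evaluation algorithm with work $O((\mathsf{IN}+\mathsf{OUT})^{1+\varepsilon})$ in the dictionary setting.*
3. *For every relational algebra query and every $\varepsilon>0$, there is a dynamic algorithm as in Theorem 7.4.*
4. *There is a $c$ such that every Boolean conjunctive query has an $O(1)$-time evaluation algorithm with work $O(\mathsf{IN}^c)$ in the dictionary setting.*

*Proof.* Statement 1 implies Statements 2 and 3 by Theorems 6.3 and 7.4. Each of them implies Statement 4 with $c=2$; in the dynamic case, the whole database is inserted by one change. Statement 4 implies Statement 1 by Theorem 6.2. ∎

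## 8. Conclusion

On nowhere dense classes, every relational algebra query can be evaluated and maintained in constant parallel time. The work exceeds the cost of reading the input and writing the output by at most a factor $O(n^\varepsilon)$. No other subgraph-closed class allows this. The hidden constants are very large, since they involve the number of first-order types, so the algorithms are not meant for direct implementation.

Two questions remain open. First, the unconditional lower bound for maintenance in Corollary 7.5 uses large changes, and we do not prove it for algorithms that only have to handle single tuples. Second, for classes that are merely closed under induced subgraphs, the sequential boundary is monadic dependence [DMT26]. It is open whether all monadically dependent classes admit constant-time evaluation with work bounded by a fixed polynomial.
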